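# The Minimum Transmit Energy of Locally Private Federated Learning Over Gaussian and Fading Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Channel noise can do part of the work of artificial privacy noise in federated learning (FL). This article determines, up to constant factors, how much transmit energy this can save. We consider convex Lipschitz losses in dimension $d$, pure device-level $\epsilon$-differential privacy with $\epsilon\le1$, orthogonal uplinks and a free downlink. Coding, randomization and interaction are arbitrary. On any memoryless link, given enough devices, the least expected energy for a small excess risk $\alpha$ has order $d/(\alpha^2C(\epsilon))$, where $C$ is a single-letter private analogue of capacity per unit cost. We show that $C(\epsilon)$ has order $1$ on the Gaussian link and order $\epsilon^2$ on a Rayleigh link whose current gain only the server sees. On a Rayleigh link of fixed coherence length whose gains nobody sees, it has order $\epsilon/\sqrt{\ln(e/\epsilon)}$. Thus privacy and unknown fading each cost a constant factor in energy alone, but together they cost a factor growing faster than $1/\epsilon$. A factor of order $1/\epsilon$ is unavoidable for all unobserved zero-mean fading processes that are independent across the $N$ devices, even under $(\epsilon,\delta)$-privacy with $\delta\le\epsilon/N$.**

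***Index Terms*—Federated learning, piggyback differential privacy, capacity per unit cost, noncoherent fading, minimax bounds.**

## I. Introduction

A mobile device in FL must protect its data and conserve its battery. The two goals can support each other, since a weak transmission is cheap and is partly hidden by receiver noise. Chen et al. [1] call this *piggyback* differential privacy (DP). They minimize energy over the parameters of a scheme built from compression, Gaussian perturbation and uncoded transmission with known channel gains. They also report extra privacy in Rayleigh fading experiments and leave its analysis open.

Tuning one scheme leaves the underlying question unanswered. What is the least energy with which *any* private protocol can learn over a given link?

Two known results suggest that privacy and fading should hardly affect the answer. On noiseless links, the error of private mean estimation is governed by the tighter of the privacy and communication constraints [2]. Without privacy, unknown fading does not increase the minimum energy per bit, because a transmitter can use rare, strong flashes [3]. However, a flash that reveals the data violates privacy. We show that this conflict has an unavoidable energy cost, and we find its exact order.

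The results concern convex Lipschitz learning with orthogonal uplinks, a free downlink and device-level privacy with $\epsilon\le1$. Privacy is pure unless stated otherwise. Throughout, $\Lambda=\ln(e/\epsilon)$. The contributions are as follows.

- We characterize the minimax risk on every memoryless link, up to universal constants, through one quantity $C_W(\epsilon)$ (Theorem 1). The converse covers fully interactive protocols.
- For noncoherent Rayleigh fading of fixed coherence length, we prove $C_W(\epsilon)\asymp\epsilon/\sqrt\Lambda$ (Theorem 2). This is the main result. The order-optimal transmitter draws its energy from a chirp-shaped density, and the converse uses the maximum principle.
- We prove that an energy penalty of order $1/\epsilon$ persists under unobserved zero-mean fading with arbitrary memory, independent across devices, and for $\delta\le\epsilon/N$ (Theorem 3). Pilots and feedback cannot remove it.
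- On the additive white Gaussian noise (AWGN) link, privacy costs only a constant factor in energy. We show that the factor becomes $\epsilon^{-1-o(1)}$ if each device transmits one block without feedback and the number of devices has minimal order (Theorem 4).

Section II reviews related work and Section III gives the model. Section IV treats general links. Section V solves the energy problem under fading and without feedback. Section VI compares the results, and Section VII concludes.

## II. Related Work

*Energy Efficiency of Communication:* Verdú [4] expressed capacity per unit cost as a maximal ratio of divergence to cost, and showed in [3] that flash signaling is needed to attain it under unknown fading. Sethuraman and Hajek [5] quantified the loss caused by a peak constraint. Tahmasbi et al. [6] studied covert communication over noncoherent Rayleigh channels. These are the closest antecedents of Theorem 2. Our constraint differs from both: any amplitude is allowed, and the output laws must be pointwise close to one another but need not resemble silence.

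*Differential Privacy in FL:* Channel noise is used for privacy in [1], [7], [8], and modulation impairments are used in [9]. Those works analyze specified transmitter families. The statistical cost of local privacy was determined by Duchi et al. [10], with fully interactive lower bounds in [11], [12]. The term $d/(N\epsilon^2)$ in Theorem 1 is this known cost.

Several of our tools are borrowed. The one-bit gradient report adapts [10], and the stopping rule is Wald's test [13]. Lemma 3 combines Fisher information arguments [12], [14] with the integration by parts used in fingerprinting [15]. Complex analysis and Chebyshev polynomials have been applied to other mixture problems [16], [17]. The new contributions are the energy laws and the constructions and converses behind them.

## III. System Model and Preliminaries

### A. System Model

Device $i\in\{1,\dots,N\}$ holds data $V_i$, drawn i.i.d. from an unknown law. A known loss $f(w,v)$ is convex and $1$-Lipschitz in $w$ on the unit ball of $\mathbb R^d$. The server outputs $\hat w$ in this ball. Its excess risk is $\mathbb EF(\hat w)-\min_wF(w)$, where $F(w)=\mathbb Ef(w,V_1)$.

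A protocol runs in slots and stops almost surely. In each slot the server schedules one device on the basis of the past. That device chooses an input $x$ using its data, its private coins and the past. The server receives $y\sim W_x$ and broadcasts it at no cost. Devices may be scheduled repeatedly. The transcript $\Pi$ consists of the public randomness and all channel outputs, and $\Pi_t$ is its part up to slot $t$. The server is honest but curious.

An input costs $b(x)\ge0$. A protocol has energy $E$ if its expected total cost is at most $E$ for all data.

We write $\lesssim$ and $\asymp$ for relations up to universal constants. A subscript $T$ allows the constants to depend on $T$.

### B. Wireless Communication Model

The link $W$ may be any memoryless channel between standard Borel spaces. The main examples are

$$y=hx+n,\qquad x\in\mathbb C^T,\quad n\sim\mathcal{CN}(0,I_T),\quad b(x)=\|x\|^2,$$

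so that energy is measured in units of the noise level. We distinguish three cases.

1. *AWGN:* $h=1$.
2. *Noncoherent Rayleigh:* $h\sim\mathcal{CN}(0,1)$ is drawn afresh in each slot and is not observed. The coherence length is $T$.
3. *Server-coherent Rayleigh:* $h$ is as in case 2, but the output is $(h,y)$. The device does not know $h$ when it transmits.

In all three cases the relative entropy satisfies

$$D(W_x\|W_0)\le\|x\|^2. \tag{1}$$

### C. Differential Privacy Preliminaries

Two laws are *$(\epsilon,\delta)$-close* if each gives every event at most $e^\epsilon$ times the probability that the other gives it, plus $\delta$. We omit $\delta$ when it is zero.

*Definition 1 (Privacy):* A protocol is $(\epsilon,\delta)$-private if changing the data of one device yields $(\epsilon,\delta)$-close laws of $\Pi$.

Let $\mathcal R(N,E)$ be the minimax excess risk of $\epsilon$-private protocols of energy $E$, for the worst loss. For densities $p,q$, put

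$$\Delta(p,q)=\int\frac{(p-q)^2}{p+q},\qquad H^2(p,q)=\int(\sqrt p-\sqrt q)^2 .$$

We use the standard inequalities $\Delta/2\le H^2\le D$. For any statistic $\psi$, Cauchy–Schwarz gives

$$\Delta(p,q)\ge\frac{(\mathbb E_p\psi-\mathbb E_q\psi)^2}{\mathbb E_p\psi^2+\mathbb E_q\psi^2}. \tag{2}$$

*Definition 2 (Private Capacity per Unit Energy):* For an input law $P$, let $PW$ be the output law and $b(P)$ the mean cost. Set

$$C_W(\epsilon)=\sup\left\{\frac{\Delta(PW,QW)}{b(P)+b(Q)}:\ PW\text{ and }QW\text{ are }\epsilon\text{-close}\right\},$$

with $0/0=0$. We exclude the degenerate cases $C_W=0$ and $C_W=\infty$.

*Lemma 1:*

(i) If $p,q$ are $\epsilon$-close, then $|p-q|\le\frac\epsilon2(p+q)$, $\Delta\le\epsilon^2/2$ and $D(p\|q)\le(1+e^\epsilon)\Delta$.

(ii) $C_W$ is nondecreasing, and $C_W(2\epsilon)\le4C_W(\epsilon)$.

(iii) Under (1), $C_W\le4$.

*Proof:* Closeness is equivalent to $|p-q|\le\tanh(\epsilon/2)(p+q)$. Together with $D\le\int(p-q)^2/q$, this gives (i).

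For (ii), replace $(P,Q)$ by $(\frac{3P+Q}4,\frac{P+3Q}4)$. This preserves $p+q$ and the total cost, and halves $p-q$. Now use $\frac12\tanh\epsilon\le\tanh(\epsilon/2)$.

For (iii), use $\Delta(p,q)\le4H^2(p,W_0)+4H^2(q,W_0)$, then (1) and convexity. ∎

## IV. Privacy Preserving FL Over an Arbitrary Link

### A. Overview of the Approach

Each device reduces its gradient to one private bit. It then repeats an energy-efficient signal for that bit until the likelihood ratio approaches the privacy limit.

**Algorithm 1: FL With Sequential Piggyback DP**

*Input:* Input laws $P_\pm$ whose output laws $p_\pm$ are distinct and $(\epsilon/2)$-close; a number $N'\le N$; $w^1=0$.

For $i=1,\dots,N'$:

1. The server broadcasts $w^i$ and a fresh $\xi\sim\mathcal N(0,I_d)$.
2. Device $i$ takes a subgradient $g$ of $f(\cdot,V_i)$ at $w^i$, with $\|g\|\le1$. It draws $s\in\{\pm1\}$ with mean $\|g\|\operatorname{sign}\langle\xi,g\rangle$.
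3. The device sends independent inputs from $P_s$. The server accumulates $S=\sum_t\ln(p_+/p_-)(y_t)$ and stops the device once $|S|\ge\epsilon/2$.
4. With $\rho_s=\Pr(S>0\mid s)$, the server forms
$$\hat s=\frac{2\cdot\mathbf 1\{S>0\}-\rho_+-\rho_-}{\rho_+-\rho_-}.$$
It takes a projected gradient step with $\hat g=\sqrt{\pi/2}\,\hat s\,\xi$.

*Output:* The average of $w^1,\dots,w^{N'}$.

### B. Privacy and Energy of One Report

*Lemma 2:* Let $\epsilon\le1$. Algorithm 1 is $\epsilon$-private, $\mathbb E[\hat s\mid s]=s$, and $|\hat s|\lesssim1/\epsilon$. For suitable $P_\pm$, each device spends expected energy $O(\epsilon^2/C_W(\epsilon))$.

*Proof:* Given $s$, the increments of $S$ are i.i.d., bounded by $\epsilon/2$ and of nonzero mean. The stopping time $\tau$ therefore has finite mean, and $\epsilon/2\le|S|\le\epsilon$ at stopping. The whole report has likelihood ratio $e^S$ between $s=+1$ and $s=-1$. The data enter only through $s$, so the protocol is private.

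Unbiasedness follows from the definition of $\hat s$. Adding $\rho_+\ge e^{\epsilon/2}\rho_-$ and $1-\rho_-\ge e^{\epsilon/2}(1-\rho_+)$ gives $\rho_+-\rho_-\ge\tanh(\epsilon/4)$, which bounds $|\hat s|$.

By Wald's identity, $\mathbb E[\tau\mid s]\,D(p_s\|p_{-s})$ is the relative entropy between the two laws of the report. This is at most $2\epsilon^2$ by Lemma 1(i), so $\mathbb E[\tau\mid s]\le4\epsilon^2/\Delta(p_+,p_-)$. Choose $P_\pm$ attaining half of $C_W(\epsilon/2)$ and apply Lemma 1(ii). ∎

### C. Convergence Analysis and a Matching Converse

All lower bounds use the loss $f(w,v)=-\langle w,v\rangle/\sqrt d$. The data $V_i\in\{\pm1\}^d$ have independent coordinates and mean $\theta\in[-\frac12,\frac12]^d$.

*Lemma 3:* If $\sum_iI(V_i;\Pi)\le I_0$ for every such $\theta$, then the worst-case excess risk is $\gtrsim\min\{1,\sqrt{d/I_0}\}$.

*Proof:* See Appendix A.

*Theorem 1:* For every memoryless link and every $0<\epsilon\le1$,

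$$\mathcal R(N,E)\asymp\min\left\{1,\ \sqrt{\frac d{N\epsilon^2}+\frac d{E\,C_W(\epsilon)}}\right\}.$$

*Proof:* In Algorithm 1, $\hat g$ is an unbiased subgradient of $F$ with second moment at most $G^2=O(d/\epsilon^2)$. Projected stochastic gradient descent with step $1/(G\sqrt{N'})$ then has excess risk at most $G/\sqrt{N'}$ [18, Ch. 14]. Lemma 2 allows $N'=\min\{N,\lfloor cEC_W(\epsilon)/\epsilon^2\rfloor\}$ for a universal $c>0$. The output $\hat w=0$ always has risk at most $1$, which also covers $N'=0$. This proves the upper bound.

For the converse, Lemma 1(i) gives $I(V_i;\Pi)\le2\epsilon^2$ for each $i$.

Next, fix a history $\Pi_{t-1}$ at which device $i$ is scheduled. Let $P_v$ be its conditional input law given $V_i=v$. For any $v,v'$, the likelihood ratios of both $\Pi_{t-1}$ and $\Pi_t$ lie in $[e^{-\epsilon},e^\epsilon]$. Hence $P_vW$ and $P_{v'}W$ are $2\epsilon$-close for almost every history. Draw $v,v'$ independently from the posterior of $V_i$. At this history, convexity and Lemma 1 give

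$$I(V_i;y_t)\le\mathbb E\,D(P_vW\|P_{v'}W)\lesssim\mathbb E\,\Delta(P_vW,P_{v'}W)\lesssim C_W(\epsilon)\,\mathbb E\,b(P_v). \tag{3}$$

Slots of other devices do not change the posterior of $V_i$ (Appendix A). The chain rule thus yields $\sum_iI(V_i;\Pi)\lesssim EC_W(\epsilon)$. Apply Lemma 3 with the smaller of the two information bounds. ∎

### D. Some Insights Into Piggybacking

Call a protocol *non-piggyback* if it remains $\epsilon$-private when the channel inputs are also revealed.

*Proposition 1:* Let $0<\epsilon\le1$.

(i) On the AWGN link, $C_W(\epsilon)\asymp1$.

(ii) On each of the three wireless links, non-piggyback protocols obey Theorem 1 with $\epsilon^2$ in place of $C_W(\epsilon)$.

(iii) On the server-coherent Rayleigh link, $C_W(\epsilon)\asymp\epsilon^2$.

*Proof:* (i) The upper bound is Lemma 1(iii). For the lower bound, use one real coordinate, scaled to unit noise variance. Send $s\sigma$ with probability $1-\sigma^2$, and otherwise send a uniform sign. Then

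$$\frac{|p_+-p_-|}{p_++p_-}(y)\le\min\left\{\sigma|y|,\ \frac{\sqrt e\,\sinh(\sigma|y|)}{\sigma^2\cosh y}\right\}.$$

Splitting at $|y|=\sigma^{-1/2}$ shows that this tends to zero uniformly as $\sigma\to0$. The outputs are thus $\epsilon$-close for small $\sigma$. The cost is $O(\sigma^2)$, and (2) with $\psi=y$ gives $\Delta\gtrsim\sigma^2$.

(ii) Suppose that the input laws $P,Q$ are themselves $\epsilon$-close. Let $X\sim(P+Q)/2$ have output $Y$, and put $\psi=d(P-Q)/d(P+Q)$. Then $|\psi|\le\epsilon/2$ and $\mathbb E\psi(X)=0$. Pinsker's inequality and (1) give

$$\Delta(PW,QW)=2\,\mathbb E\big(\mathbb E[\psi(X)\mid Y]\big)^2\le\epsilon^2I(X;Y)\le\tfrac{\epsilon^2}2\big(b(P)+b(Q)\big). \tag{4}$$

In a non-piggyback protocol, the input laws in (3) are $2\epsilon$-close by the same likelihood-ratio argument. So (4) gives the converse.

For achievability, apply randomized response to $s$ once and send the result as an on–off symbol of unit energy. An affine function of a fixed test on the output is an unbiased estimate of $s$ of size $O(1/\epsilon)$. Use it as $\hat s$ in Algorithm 1.

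(iii) If the outputs are $\epsilon$-close, so are the two laws of $x+n/h$ for almost every $h$. Letting $|h|\to\infty$ and testing against nonnegative bounded continuous functions shows that $P,Q$ are $\epsilon$-close. Thus (4) applies. The on–off pair in (ii) attains order $\epsilon^2$ by (2). ∎

## V. Energy Minimization Under Fading and Limited Feedback

*Theorem 2:* On the noncoherent Rayleigh link with coherence length $T$, for $0<\epsilon\le1$,

$$\frac\epsilon{\sqrt{\ln(e/\epsilon)}}\ \lesssim\ C_W(\epsilon)\ \lesssim_T\ \frac\epsilon{\sqrt{\ln(e/\epsilon)}}.$$

Sections V-A and V-B prove the two bounds. By Lemma 1(ii) and (iii), it suffices to treat small $\epsilon$.

For an input of energy $a=\|x\|^2$, put $u=a/(1+a)$ and $\hat x=x/\|x\|$. The output is $\mathcal{CN}(0,I+xx^*)$. Its density relative to the noise law $W_0$ is

$$\ell_x(y)=(1-u)\exp\big(u|\langle\hat x,y\rangle|^2\big),\qquad \ell_0=1. \tag{5}$$

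### A. Achievability by Chirp-Shaped Artificial Noise

The idea is as follows. A rare cover signal, sent regardless of the data, masks received energies above order $\Lambda$. Below that level, the two likelihoods must stay within $\epsilon$ of each other. A difference that grows linearly could have slope only $\epsilon/\Lambda$. We use oscillation to stop the growth at received energy $\sqrt\Lambda$, which permits slope $\epsilon/\sqrt\Lambda$.

*Lemma 4:* Let $R>0$ and $\omega(t)=e^{-t^4/R^2}(1+t)^{-8}$. For $0\le\lambda\le R/16$,

$$\left|\int_0^{R/2}e^{\lambda t}\cos(t^2)\,\omega(t)\,dt\right|\le3 .$$

*Proof:* The function $e^{\lambda t+\mathrm it^2}\omega(t)$ is holomorphic near the closed first quadrant. Deform the path into the segment from $0$ to $\mathrm iR/2$, followed by the circular arc back to $R/2$.

At $t=\mathrm iv$ the modulus is at most $(1+v^2)^{-4}$, so the segment contributes at most $1$.

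At $t=\frac R2e^{\mathrm i\varphi}$ we have $|1+t|\ge1$. With $\sigma=\sin2\varphi\in[0,1]$,

$$\operatorname{Re}\Big(\lambda t+\mathrm it^2-\frac{t^4}{R^2}\Big)\le\frac{R^2}{32}-\frac{R^2}{16}(1+4\sigma-2\sigma^2)\le-\frac{R^2}{32}.$$

The arc therefore contributes at most $\frac{\pi R}4e^{-R^2/32}\le2$. Take real parts. ∎

*Proof of the lower bound in Theorem 2:* Set $R=8\sqrt\Lambda$, $\kappa=1/(2R)$ and $\eta=\epsilon/20$. Use only the first coordinate of the block. The law $P_s$ has three parts.

- *Signal:* draw $t\in[0,R/2]$ from the sub-probability density
$$\eta\,(1+s\cos t^2)\,\frac{\omega(t)}{1-\kappa t},$$
and send energy $\kappa t/(1-\kappa t)$.
- *Cover:* with probability $\eta/R$, send energy $1$.
- *Silence:* with the remaining probability $\pi_s$, send nothing.

Since $\kappa t\le1/4$ and $\int\omega\le1/7$, we have $\pi_s\ge1-\eta$ and $|\pi_+-\pi_-|\le\eta/2$. By (5), the output density relative to $W_0$ depends only on $z=|y_1|^2$ and equals

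$$L_s(z)=\pi_s+\eta\int_0^{R/2}(1+s\cos t^2)\,\omega(t)e^{\kappa tz}\,dt+\frac\eta{2R}e^{z/2}.$$

We first check privacy. If $z\le8\Lambda$, then $\kappa z\le R/16$, and Lemma 4 gives

$$|L_+-L_-|\le6.5\,\eta\le\epsilon\min_sL_s.$$

If $z>8\Lambda$, then $|L_+-L_-|\le\eta e^{z/4}$. For small $\epsilon$, the cover term gives

$$\frac{|L_+-L_-|}{\min_sL_s}\le2Re^{-z/4}\le16\sqrt\Lambda\,e^{-2\Lambda}\le\epsilon .$$

Hence the two output laws are $\epsilon$-close.

The cost satisfies $b(P_s)\lesssim\eta\kappa\int t\,\omega(t)\,dt+\eta/R\lesssim\eta/R$. Given the transmitted energy $a$, the variable $z$ is exponential with mean $1+a$. Therefore

$$\mathbb E_+z-\mathbb E_-z=\frac\eta R\int_0^{R/2}\frac{t\cos(t^2)\,\omega(t)}{(1-\kappa t)^2}\,dt .$$

By dominated convergence, as $\epsilon\to0$ the integral tends to

$$\int_0^\infty\frac{t\cos t^2}{(1+t)^8}\,dt\ \ge\ \int_0^\infty\frac{t-t^5/2}{(1+t)^8}\,dt=\frac1{84}.$$

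Also $\mathbb E_sz^2\le8$, because $a\le1$. Now (2) gives $\Delta\gtrsim(\eta/R)^2$. Dividing by the cost yields $C_W(\epsilon)\gtrsim\eta/R\asymp\epsilon/\sqrt\Lambda$. ∎

### B. Converse for All Input Distributions

The next lemma shows that no choice of artificial noise stops the growth much earlier without spending more energy.

*Lemma 5:* Let $r>4$ and $M\ge1$. Let $G$ be entire, with

$$|G'(\zeta)|\le\frac Mr\,e^{\max\{\operatorname{Re}\zeta,0\}}\ \text{ on }\mathbb C,\qquad |G|\le2\ \text{ on }[0,r^2/2].$$

Then $|G'|\lesssim\sqrt M/r$ on $[0,r]$.

*Proof:* Integrating from $0$ gives $|G(\zeta)|\le2+(M|\zeta|/r)e^{\max\{\operatorname{Re}\zeta,0\}}$. In particular, $|G|\le4M$ on the left half of the disc $|\zeta|\le2r$.

On the right half-plane, put $\Phi(\zeta)=G(\zeta)/(3M(1+\zeta/r))$. There $|1+\zeta/r|\ge\max\{1,|\zeta|/r\}$, so $|\Phi(\zeta)|\le e^{\operatorname{Re}\zeta}$. Consider the quarter disc of radius $r_1=r^2/2$ in the first quadrant. We have $|\Phi|\le1$ on both of its straight sides and $|\Phi|\le e^{r_1}$ on its arc.

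With $\upsilon=(\zeta/r_1)^2$, the function $\frac2\pi\arg\frac{1+\upsilon}{1-\upsilon}$ is bounded and harmonic on the quarter disc. Apart from two corners, it equals $0$ on the straight sides and $1$ on the arc. It is at most $\frac4\pi\arctan|\upsilon|$. The maximum principle for the subharmonic function $\ln|\Phi|$ (the two-constants theorem [19]) gives

$$\ln|\Phi(\zeta)|\le\frac4\pi\frac{|\zeta|^2}{r_1}\le\frac{32}\pi\qquad\text{for }|\zeta|\le2r .$$

The fourth quadrant is treated in the same way. Thus $|G|\lesssim M$ on the whole disc $|\zeta|\le2r$. Cauchy's estimate then gives $|G''|\lesssim M/r^2$ on $[0,r]$.

Let $z\in[0,r]$ and $\varrho=r/(2\sqrt M)$. One of $z\pm\varrho$ lies in $[0,r]$. Taylor's formula gives $|G'(z)|\lesssim1/\varrho+\varrho M/r^2\lesssim\sqrt M/r$. ∎

*Proof of the upper bound in Theorem 2:* Let $P,Q$ have $\epsilon$-close outputs. Put $b=b(P)+b(Q)$ and $r=\sqrt\Lambda$, and assume $r>\max\{4,2T\}$. We must show $\Delta\lesssim_T\epsilon b/r$.

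If $b\ge\epsilon r$, this follows from $\Delta\le\epsilon^2/2$. So assume $b<\epsilon r$, and set

$$M=\max\{1,br/\epsilon\}\le r^2,\qquad A=\epsilon\sqrt M/r .$$

Define $g=\int\ell_x\,d(P-Q)$, $L=\int\ell_x\,d(P+Q)$ and $z=\|y\|^2$. Then $\Delta=\int g^2/L\,dW_0$ and $|g|\le\epsilon L/2$.

*Step 1: elementary bounds.* By (5), $1-u\le\ell_x\le1+ue^z$, and $u\le a$. Since $\epsilon\Lambda\le1$, we get $L\ge2-b\ge1$ everywhere. For $z\le r^2/2$ we also get $L\le2+\sqrt{e\epsilon\Lambda}\le4$, so $|g|\le2\epsilon$ there.

Moreover, $|\ell_x-1|\le\ell_x-1+2u$ and $\int(1+z)(\ell_x-1)\,dW_0=a$. Since $g=\int(\ell_x-1)\,d(P-Q)$, this gives

$$\int(1+z)|g|\,dW_0\le(2T+3)\,b. \tag{6}$$

*Step 2: the slope.* For a unit vector $\hat y$, set

$$G(\zeta)=\frac1\epsilon\int(1-u)\exp\big(u|\langle\hat x,\hat y\rangle|^2\zeta\big)\,d(P-Q).$$

This function is entire, and $\epsilon G(z)=g(\sqrt z\,\hat y)$ for $z\ge0$. It satisfies $|G'(\zeta)|\le(b/\epsilon)e^{\max\{\operatorname{Re}\zeta,0\}}$. By Step 1, Lemma 5 applies and gives $|g(y)-g(0)|\lesssim Az$ for $z\le r$.

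We have $\int g\,dW_0=0$, and $W_0(z\le r)\ge\frac12$ by Markov's inequality. With (6), these imply $|g(0)|\lesssim_TA+b/r$. Also $b/r\le\epsilon M/r^2\le A$. Therefore

$$|g(y)|\lesssim_TA(1+z)\qquad\text{for }z\le r. \tag{7}$$

*Step 3: the divergence.* By (6), the region $z>r$ contributes at most

$$\frac\epsilon2\int_{z>r}|g|\,dW_0\lesssim_T\frac{\epsilon b}r .$$

The region $z\le r$ contributes at most $\int_{z\le r}g^2\,dW_0$. If $M=1$, bound one factor of $g$ by (7) and use (6), which gives $O_T(Ab)=O_T(\epsilon b/r)$. If $M>1$, bound both factors by (7), which gives $O_T(A^2)=O_T(\epsilon b/r)$. ∎

### C. General Fading and Approximate Privacy

The polynomial part of the penalty does not depend on the Rayleigh law, on short coherence, or on $\delta=0$. Let each slot carry one symbol $y_t=h_{i,t}x_t+n_t$, where $i$ is the scheduled device. Assume that the sequences $(h_{i,t})_t$ are unobserved and independent of one another and of all other randomness. Each may have any joint law with $\mathbb Eh_{i,t}=0$ and $\mathbb E|h_{i,t}|^2\le1$. This includes a gain that never changes and is known up to a uniformly random sign.

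*Theorem 3:* In this model, every $(\epsilon,\delta)$-private protocol with $\epsilon\le1$ and energy $E$ has worst-case excess risk

$$\gtrsim\min\left\{1,\sqrt{\frac d{\epsilon E+Nd\delta/\epsilon}}\right\}.$$

In particular, if $\delta\le\epsilon/N$ and $\alpha$ is below a universal constant, then risk $\alpha$ requires $E\gtrsim d/(\alpha^2\epsilon)$.

*Proof:* See Appendix B.

### D. The AWGN Link Without Feedback

The stop signal in Algorithm 1 cannot be dropped in general. Call a protocol *one-shot* if each device sends at most one block. The block may have any length and may depend on the earlier transcript.

*Theorem 4:* There is a universal $c>0$ such that the following holds for $\epsilon$-private one-shot protocols on the AWGN link, with $\epsilon\le1$ and $\alpha\le c$.

(i) For every $K\ge1$, if $N\le cKd/(\alpha^2\epsilon^2)$, then risk $\alpha$ requires $E\ge c\,e^{-K}d/(\alpha^2\epsilon)$.

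(ii) Risk $\alpha$ is achievable with $N\lesssim d/(\alpha^2\epsilon^2)$ and $E\le e^{O(\sqrt\Lambda)}d/(\alpha^2\epsilon)$.

*Proof:* See Appendix C.

## VI. Performance Comparison

Table I collects the energy laws. It assumes that $\alpha$ is below a universal constant and that $N$ is at least a sufficiently large constant times $d/(\alpha^2\epsilon^2)$.

The private rows follow from Theorems 1 and 2 and Proposition 1. In the first row, achievability is the case $\epsilon=1$. Its converse follows from Lemma 3, since (1) bounds the information in each slot by its mean energy.

**TABLE I. Order of the least energy for excess risk $\alpha$, in units of $d/\alpha^2$**

| Link | Requirement | Energy |
|---|---|---|
| Any of the three | No privacy | $1$ |
| AWGN | $\epsilon$-private | $1$ |
| Noncoherent Rayleigh, fixed $T$ | $\epsilon$-private | $\sqrt{\ln(e/\epsilon)}/\epsilon$ |
| Server-coherent Rayleigh | $\epsilon$-private | $1/\epsilon^2$ |
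| Any of the three | $\epsilon$-private, non-piggyback | $1/\epsilon^2$ |

The best possible saving from piggybacking thus has order $1/\epsilon^2$ on the AWGN link and order $1/(\epsilon\sqrt\Lambda)$ under noncoherent Rayleigh fading. It is only a constant when the server alone sees the current gain. That last conclusion relies on $\delta=0$ and on the unbounded Rayleigh gain. These results do not contradict the measurements in [1], which concern approximate privacy with known gains.

## VII. Conclusion & Future Work

We have characterized the minimum transmit energy of purely and locally private convex learning over orthogonal memoryless links, for $\epsilon\le1$ and up to constants. Under noncoherent Rayleigh fading of fixed coherence length, privacy multiplies the energy by a factor of order $\sqrt{\ln(e/\epsilon)}/\epsilon$.

Several questions remain. For $0<\delta\le\epsilon/N$, or for coherence lengths that grow as $\epsilon\to0$, our Rayleigh bounds differ by a factor $\sqrt\Lambda$. Lemma 3 uses orthogonal access, so over-the-air aggregation is not covered. Finally, we count only radiated energy. Computing and circuit energy may change the best design.

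## Appendix A: Proof of Lemma 3

Given the data, the likelihood of $\Pi_t$ is a product of one factor per device. The factor of device $i$ integrates out its coins and its fading. It depends on the data only through $V_i$, and it changes only in the slots of device $i$. This also holds in the model of Section V-C.

For fixed $\theta$, the bounded martingales $m_i(t)=\mathbb E[V_i\mid\Pi_t]-\theta$ therefore start at zero and never move in the same slot. Hence they are orthogonal. Let $U$ be the sum of their final values.

Apply Pinsker's inequality in each coordinate, and use superadditivity of relative entropy with respect to a product prior. This gives

$$\mathbb E_\theta\|U\|^2=\sum_i\mathbb E_\theta\|m_i(\infty)\|^2\le2\sum_iI(V_i;\Pi)\le2I_0 .$$

The mean $\mathbb E_\theta\hat w_j$ is a polynomial in $\theta$, and its derivative in $\theta_j$ is $\mathbb E_\theta[\hat w_jU_j]/(1-\theta_j^2)$. Draw $\theta$ uniformly from $[-\beta,\beta]^d$, where $\beta\le\frac12$. Integration by parts yields

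$$\mathbb E\langle\hat w,\theta\rangle=\sum_j\mathbb E\left[\frac{\beta^2-\theta_j^2}{2(1-\theta_j^2)}\,\hat w_jU_j\right]\le\frac{\beta^2}2\sqrt{2I_0}.$$

The excess loss is $(\|\theta\|-\langle\hat w,\theta\rangle)/\sqrt d$, and $\mathbb E\|\theta\|\ge\beta\sqrt d/2$. The average risk is thus at least $\frac\beta2(1-\beta\sqrt{2I_0/d})$. Take $\beta=\min\{\frac12,\sqrt{d/(8I_0)}\}$. ∎

## Appendix B: Proof of Theorem 3

Fix $\theta$ and a device $i$. Given $V_i=v$, let $\mu_v$ be the law of the transcript and let $E_v$ be the mean energy of this device. Let $\mu_\varnothing$ be the law obtained when all its inputs are replaced by zero. We first show that, on every finite prefix of the transcript,

$$\mathrm{TV}(\mu_v,\mu_\varnothing)\le3E_v. \tag{8}$$

By convexity, we may condition on the coins of the device. Its inputs are then functions of the transcript. Silence the device from the first slot in which its cumulative energy would exceed $1$. By Markov's inequality, this changes the law by at most $E_v$ in total variation. Call the new law $\mu'$. Under it, the device's total energy $B$ satisfies $B\le1$ and $\mathbb E_{\mu'}B\le E_v$.

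With the sum taken over the slots of device $i$, Jensen's inequality gives

$$\frac{d\mu'}{d\mu_\varnothing}=\mathbb E_h\exp\sum_t\Big(2\operatorname{Re}(\bar y_th_{i,t}x_t)-|h_{i,t}x_t|^2\Big)\ge e^{-B}.$$

Consequently, $\mathrm{TV}(\mu',\mu_\varnothing)\le\mathbb E_{\mu'}(e^B-1)\le2E_v$, which proves (8).

Let $\bar\mu$ and $\bar E$ be the averages of $\mu_v$ and $E_v$ over $v$. The triangle inequality and a limit over prefixes give $\mathrm{TV}(\mu_v,\bar\mu)\le3(E_v+\bar E)$.

The laws $\mu_v$ and $\bar\mu$ are $(\epsilon,\delta)$-close. Their ratio $\ell=d\mu_v/d\bar\mu$ is at most $4^d$, because each $v$ has prior probability at least $4^{-d}$. Split

$$D(\mu_v\|\bar\mu)=\int(\ell\ln\ell-\ell+1)\,d\bar\mu$$

into three regions.

- Where $|\ln\ell|\le2\epsilon$, the integrand is at most $(\ell-1)^2\le7\epsilon|\ell-1|$.
- Where $\ell>e^{2\epsilon}$, the integrand is at most $(d\ln4)\,\ell$. By closeness, this region has $\mu_v$-mass at most $\delta/(1-e^{-\epsilon})\le2\delta/\epsilon$.
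- Where $\ell<e^{-2\epsilon}$, the integrand is at most $1$. Likewise, this region has $\bar\mu$-mass at most $2\delta/\epsilon$.

Averaging over $v$ gives $I(V_i;\Pi)\lesssim\epsilon\bar E+d\delta/\epsilon$. Sum over $i$ and apply Lemma 3. ∎

## Appendix C: Proof of Theorem 4

Use real coordinates with standard Gaussian noise of density $\phi$. This changes energies by a factor of two. Let $\phi_1$ be the scalar standard Gaussian density.

*(i)* Let $P,Q$ be input laws of any block length, with $\epsilon$-close outputs $p,q$. Put $b=\mathbb E_P\|x\|^2+\mathbb E_Q\|x\|^2$. We claim that

$$\Delta(p,q)\lesssim\epsilon^2/K+e^K\epsilon b. \tag{9}$$

For $b\ge\epsilon$, this follows from Lemma 1(i). Assume $b<\epsilon$, and let $m=\mathbb E_Px-\mathbb E_Qx$. The second derivative of $\phi$ in any unit direction has $L^1$ norm at most $2$. Taylor's formula therefore gives

$$p-q=\langle m,y\rangle\phi+\chi,\qquad\|\chi\|_1\le b .$$

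We also have $H^2(p,\phi)+H^2(q,\phi)\le b/2$. The pointwise inequality $p\le2\phi+2(\sqrt p-\sqrt\phi)^2$ holds, and it remains true with $p$ and $\phi$ exchanged.

For $m\ne0$, integrate $p-q\le\frac\epsilon2(p+q)$ over the half-space $\langle m,y\rangle>t\|m\|$. This gives

$$\|m\|\phi_1(t)-b\le\frac\epsilon2\left(\frac{4\phi_1(t)}t+b\right).$$

Taking $t=\sqrt K$ yields $\|m\|^2\lesssim\epsilon^2/K+e^Kb^2$.

Now let $\psi=(p-q)/(p+q)$. Then $|\psi|\le\epsilon/2$ and $\int\psi^2\phi\le2\Delta+\epsilon^2b$. Hence

$$\Delta=\int\psi\,(p-q)\le\|m\|\sqrt{2\Delta+\epsilon^2b}+\epsilon b/2 .$$

So $\Delta\lesssim\|m\|^2+\epsilon b$, which proves (9).

In a one-shot protocol, the history before a device transmits is independent of its data. Its conditional output laws are therefore $\epsilon$-close. Using (9) for the last step of (3), over at most $N$ blocks, gives

$$\sum_iI(V_i;\Pi)\lesssim N\epsilon^2/K+e^K\epsilon E.$$

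Lemma 3 now proves (i).

*(ii)* It suffices to treat small $\epsilon$. Let $k$ be the least integer with $k\ge4\sqrt\Lambda$ and $k\equiv1\pmod4$. Using the Chebyshev polynomial $\mathsf T_k$, write

$$G(y)=\mathsf T_k\big(\sinh(y/k)\big)=\sum_{|j|\le k}c_je^{jy/k}.$$

Then $c_{-j}=-c_j$, and the Chebyshev recurrence gives $\sum|c_j|\le3^k$. For $|y|\le k/2$, we have $G(y)=\sin(k\arcsin\sinh(y/k))$, so $|G|\le1$ there.

Given $s$, the device sends $j/k$ with probability $\frac\epsilon8(|c_j|+sc_j)e^{j^2/(2k^2)}$. It sends each of $\pm k/2$ with probability $\epsilon$, and is otherwise silent. By oddness of $c_j$, the probability of silence does not depend on $s$. It exceeds $\frac12$ because $\epsilon3^k\to0$. The energy is $O(\epsilon3^k+\epsilon k^2)=\epsilon e^{O(\sqrt\Lambda)}$.

The output densities relative to $\phi_1$ are $L_s=L_0+s\epsilon G/8$, where $L_0$ is even. For $|y|\le k/2$, we have $|L_+-L_-|\le\epsilon/4\le\epsilon\min_sL_s$. For $|y|>k/2$, the inputs $\pm k/2$ give

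$$\frac{|L_+-L_-|}{\min_sL_s}\le\frac{3^ke^{|y|}}{e^{k|y|/2-k^2/8}}\le3^ke^{k/2-k^2/8}\le e^{-2\Lambda+O(\sqrt\Lambda)}\le\epsilon .$$

The report is thus $\epsilon$-private.

Finally, $\mathbb E[\sin y\mid s]=s\epsilon J/8$, where $J=\int G(y)\sin(y)\,\phi_1(y)\,dy$. As $k\to\infty$, $G(y)\to\sin y$ pointwise, and $|G(y)|\le e^{4|y|}$. Hence $J$ tends to a positive constant. The estimate $\hat s=8\sin(y)/(\epsilon J)$ is unbiased and of size $O(1/\epsilon)$. Using it in Algorithm 1 with $N'\asymp d/(\alpha^2\epsilon^2)$ proves (ii). ∎
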